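# Sharp Approximation Thresholds and Adaptivity Gaps for Online Adaptive Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In online adaptive influence maximization, an agent seeds one node of an unknown network per round while watching the diffusion unfold. The guarantee of Huang et al. (2022) for this problem assumes a linearized, decaying diffusion and an oracle that plans over exponentially many states. We determine what is achievable in polynomial time under the exact independent cascade model, with arbitrary edge probabilities and node-level feedback. For every fixed $\varepsilon>0$, our algorithm earns a $1-1/e-\varepsilon$ fraction of the optimal adaptive value, up to a regret that does not grow with time. No ratio above $1-1/e$ is achievable unless $\mathrm{NP}=\mathrm{RP}$. We also determine two adaptivity gaps. Real-time feedback is worth exactly a factor of $2$. In the classical full-adoption model, on graphs with at most one path from any node to any other, feedback is worth exactly $(3+\sqrt5)/2$.

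## 1 Introduction

Influence maximization (IM) asks for a few seed users whose activation spreads widely through a social network [1]. The standard diffusion models are independent cascade (IC) and linear threshold (LT). When the network is known and seeds are chosen in advance, greedy selection achieves the ratio $1-1/e-\varepsilon$, which is optimal for IC. Online IM [2, 3, 4] removes the assumption that the network is known, but still fixes all seeds before each diffusion starts.

Huang et al. [5] proposed a more realistic formulation. The agent seeds one node in each round, sees which nodes are active, and learns along a single trajectory of a discounted Markov decision process (MDP). They prove $\widetilde O(\sqrt T)$ regret for a linear or generalized linear surrogate of IC, assuming tiny edge probabilities and decaying cascades. Their algorithm calls an exact planning oracle on an exponentially large state space, and the advantage of adaptive seeding is shown only experimentally.

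This leaves two basic questions. How well can an *efficient* algorithm do under the actual IC dynamics? And how much is the feedback worth? We answer both. Our contributions are as follows.

- **An optimal efficient algorithm.** For IC and LT with arbitrary unknown parameters, we give a polynomial-time algorithm whose $(1-1/e-\varepsilon)$-regret against the optimal adaptive policy is bounded uniformly in $T$ (Theorem 1). It needs no oracle, decay condition or resets. The constant $1-1/e$ is optimal for IC (Theorem 2).
- **A general planner.** We obtain the same ratio against the optimal online policy for any sequential assignment problem with a monotone submodular payoff and arbitrarily correlated exogenous randomness (Theorem 3).
- **The value of real-time feedback.** The worst-case ratio between the best adaptive policy and the best fixed schedule is exactly $2$ (Theorem 4). Our guarantee is therefore out of reach for non-adaptive methods, even with unlimited computation.
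- **The value of full-adoption feedback.** If the agent may wait for each cascade to finish, the adaptivity gap on single-path graphs is exactly $(3+\sqrt5)/2$ (Theorem 5).

**Related Works.** Node-level feedback in non-adaptive online IM is studied in [3, 4]. Adaptive IM on a known network was introduced by Golovin and Krause [6], in a model where each edge is tried only once. With myopic feedback its adaptivity gap is bounded by a constant [7]. With full-adoption feedback, constant bounds were proved for arborescences and one-directional bipartite graphs [8, 9]. De Azevedo and Hennebelle [10] recently proved an upper bound of $2$ for bidirected forests, an upper bound of $O(\log n/\log\log n)$ in general, and a lower bound of $(3+\sqrt5)/2$ for acyclic graphs. That constant is theirs. What is new in Theorem 5 is a matching upper bound on a class where it is attained. Our proof draws on the link between tree percolation and electrical networks [11, 12] and on Maz'ya's capacitary method [13].

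For planning, sparse sampling [14] takes time exponential in the horizon, and the myopic greedy rule guarantees $1/2$. Against a clairvoyant benchmark, $1/2$ is optimal for efficient online submodular allocation [15]. Our benchmark is instead the best online policy. We use the random labels of TabularGreedy [16], and the ratio $1-(1+1/m)^{-m}$ appears offline in [17]. Cetin, Chen and Goldberg [18] evaluate an exponentially large solution on demand by recursive simulation, obtaining additive guarantees for sparse packing and allocation linear programs. We apply that idea to a greedy table whose recursion depth is independent of the horizon and the network. Our estimator is a stochastic GLM-tron [19], and geometric replanning times are used in [20].

## 2 Problem Formulation

### 2.1 Network Diffusion Process

There are $n$ nodes. With $N$ users and $K$ contents, as in [5], a node is a user-content pair and $n=NK$. If $B\subseteq[n]$ is active now, each node $v$ is active in the next round independently with probability $f_v(B)$.

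**Assumption 1 (IC or LT diffusion).** For an unknown matrix $A\in[0,1]^{n\times n}$, one of the following holds, and the agent knows which:
$$\text{IC: } f_v(B)=1-\prod_{u\in B}(1-A_{vu}),\qquad \text{LT: } f_v(B)=\sum_{u\in B}A_{vu}\ \text{ with }\sum_uA_{vu}\le1.$$

The LT case uses fresh thresholds in each round and coincides with the linear surrogate of [5].

Both models can be generated by i.i.d. *live-edge graphs* $\xi_1,\xi_2,\dots$. Under IC, each edge $(u,v)$ is live independently with probability $A_{vu}$. Under LT, each $v$ independently keeps at most one incoming edge, choosing $(u,v)$ with probability $A_{vu}$. The next active set is the out-neighborhood $\xi_t(B)$.

### 2.2 Reinforcement Learning Model

In round $t$ the agent sees the active set $s_t$ and chooses $a_t\in\mathcal A$, where $\mathcal A$ consists of the singletons and the idle action $\emptyset$. With $B_t=s_t\cup a_t$, the reward and next state are
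$$r_t=w(B_t)=\sum_{v\in B_t}w_v,\qquad s_{t+1}=\xi_t(B_t).$$
The weights are known and nonnegative, with $\max_vw_v=1$. Edges are never observed.

Let $V^\pi(s)=\mathbb E^\pi[\sum_t\gamma^{t-1}r_t\mid s_1=s]$, let $V^*=\sup_\pi V^\pi$, and let $\Gamma=1/(1-\gamma)$. Unlike [5], we count the current seed in the reward, as in classical IM. This gives
$$\Gamma\le V^*(s)\le n\Gamma. \tag{1}$$
We write $V^\pi_H$ for the value of the first $H$ rounds. Running times count arithmetic operations and random draws.

## 3 Algorithm

**Planning as submodular assignment.** Fix an initial state and a horizon $H$. For $S\subseteq[H]\times\mathcal A$, let $F(S;\xi)$ be the discounted $H$-round reward, divided by $n\Gamma$, when every $(h,a)\in S$ seeds $a$ in round $h$. For fixed live-edge graphs $\xi$, this is a weighted coverage function plus a constant. It is therefore monotone and submodular, with values in $[0,1]$. Write $F(x\mid S;\xi)=F(S\cup\{x\};\xi)-F(S;\xi)$.

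**A table of $m$ policies.** The planner defines an action $a^j_h(\xi_{<h})$ for every level $j\in[m]$, round $h$ and history $\xi_{<h}$. It draws independent uniform labels $J_1,\dots,J_H\in[m]$ and plays $a_h^{J_h}(\xi_{<h})$.

The table is filled greedily in the lexicographic order $\prec$ on $(j,h)$. Define
$$S^{j,h}=\big\{(i,a_i^{J_i}(\xi_{<i})):\ i\ne h,\ (J_i,i)\prec(j,h)\big\},$$
$$g^j_h(a)=\mathbb E\big[F((h,a)\mid S^{j,h};\xi)\ \big|\ \xi_{<h},\ \text{table}\big].$$
The entry $a^j_h(\xi_{<h})$ maximizes a Monte Carlo estimate of $g^j_h$.

An entry depends on the *past* of its own level, and on the future only through *lower* levels. Simulations are thus nested at most $m$ deep, however large $H$ is.

> **Algorithm 1: Entry$(j,h,\xi_{<h})$**
> 1. If this entry is stored, return it.
> 2. Draw $M$ independent continuations of $\xi_{<h}$, each with fresh labels.
> 3. For each sample, construct $S^{j,h}$ by recursive calls to Entry.
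> 4. Store and return an action maximizing the sample mean of $F((h,a)\mid S^{j,h};\xi)$.

**Imputing edges from node-level feedback.** After seeing $B_h$ and $s_{h+1}$, the planner samples a graph $\xi_h$ from its model, conditioned on $\xi_h(B_h)=s_{h+1}$. If that event has probability zero in its model, it uses an arbitrary graph.

**Model estimation.** Write $f_v(B)=\mu(\langle\theta_v,\mathbf 1_B\rangle)$.

- For IC, $\mu(z)=1-e^{-z}$, $\theta_{vu}=-\log(1-A_{vu})$, and $\Theta=[0,\Lambda]^n$.
- For LT, $\mu(z)=z$, $\theta_{vu}=A_{vu}$, and $\Theta=\{\theta\ge0:\|\theta\|_1\le1\}$.

Given a transition $(B,s')$, we update every node by projected gradient descent:
$$\hat\theta_v\leftarrow\operatorname{Proj}_\Theta\Big(\hat\theta_v-\kappa\big(\hat f_v(B)-\mathbf 1\{v\in s'\}\big)\mathbf 1_B\Big). \tag{2}$$

**Full algorithm.** Time is divided into epochs. After each round, an independent coin ends the epoch with probability $1-\gamma$. The network is never reset.

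> **Algorithm 2: Learning and planning**
>
> Initialize $\hat\theta_v=0$. In each epoch:
> 1. With probability $\rho$, *explore*. Draw $h\in[H]$ and $a\in\mathcal A$ uniformly. Play $a$ in round $h$ of the epoch and idle in all other rounds. If round $h$ is reached, apply (2) to its transition.
> 2. Otherwise, *exploit*. Run a fresh planner for the estimated model from the current state for $H$ rounds, and then idle.

For accuracy $\varepsilon$, the planning parameters are
$$m=\lceil2/\varepsilon\rceil,\quad H=\lceil\Gamma\log(8n/\varepsilon)\rceil,\quad \eta=\frac{\varepsilon}{8n},\quad M=\lceil2H^2\eta^{-2}\log(2|\mathcal A|)\rceil .$$
The learning parameters are
$$\rho=\frac\varepsilon4,\quad \tau=\frac{\varepsilon}{16\Gamma n^2(n+1)^2},\quad C=\frac{2n(n+1)^2\Gamma H}{\rho\tau},\quad \zeta=\frac{\varepsilon}{8Cn},\quad \kappa=\frac\zeta n .$$
Finally, $\Lambda\ge2$ is the least integer with $(n\Lambda+2)e^{-\Lambda}\le\zeta/2$.

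## 4 Regret Analysis

We use the regret of [5], with an approximation factor.

**Definition 1.** Let $V_t^\pi(s_t)$ be the conditional expectation of $\sum_{i\ge0}\gamma^ir_{t+i}$ given the history up to $s_t$. Then
$$\mathrm{Regret}_\alpha(T)=\sum_{t=1}^T\big(\alpha V^*(s_t)-V_t^\pi(s_t)\big).$$

**Theorem 1.** Let Assumption 1 hold, let $\varepsilon\in(0,1/2)$, and put $\alpha=1-1/e-\varepsilon$. Algorithm 2 takes time $(n\Gamma/\varepsilon)^{O(1/\varepsilon)}$ per round. For every initial state and every $T$,
$$\mathbb E\,\mathrm{Regret}_\alpha(T)\le \mathrm{poly}(n,\Gamma,1/\varepsilon).$$

The proof gives $\widetilde O(n^{18}\Gamma^7\varepsilon^{-5})$, with no dependence on $T$. We have not optimized these exponents. The ratio cannot be improved.

**Theorem 2.** Fix $\varepsilon,\delta>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm has expected $(1-1/e+\varepsilon)$-regret at most $\mathrm{poly}(n,\Gamma)\,T^{1-\delta}$ on all IC networks, even when $A$ is known.

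The planning guarantee behind Theorem 1 does not depend on the network structure.

**Theorem 3.** Let $\xi=(\xi_1,\dots,\xi_H)$ be any finitely supported random sequence that can be sampled conditionally on a prefix. At step $h$, a policy sees $\xi_{<h}$ and selects one element of $\{h\}\times\mathcal A$. Its payoff is $F(S;\xi)\in[0,1]$, which is monotone and submodular in the selected set $S$. Let $\mathrm{OPT}$ be the largest expected payoff of a policy. For any $m\ge1$ and $\eta>0$, with $M$ as above, the table policy has expected payoff at least
$$\alpha_m\mathrm{OPT}-\eta,\qquad \alpha_m=1-(1+1/m)^{-m}\ \ge\ 1-\frac1e-\frac1{em}.$$
It makes at most $(|\mathcal A|+2)(HM+1)^m$ calls to $F$ and the sampler.

For example, Theorem 3 covers online submodular welfare maximization with arbitrarily correlated arrivals.

*Proof sketch of Theorem 1.* The complete proof is in Appendix B.

**Each level closes part of the gap.** The optimal policy's action is a candidate for every table entry. Submodularity then shows that each level closes a $1/(m+1)$ fraction of the remaining gap to the optimum.

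**Simple experiments evaluate all policies.** Under any policy, the active set contains the set $b$ obtained by idling. The model error on any superset of $b$ is controlled by the errors on the $n+1$ sets $b\cup a$. Exploration samples exactly these sets.

**Epochs convert value into regret.** The expected reward of a geometric epoch equals a discounted value. The slack $\varepsilon V^*$ pays for exploration and estimation noise, and the remaining error telescopes.

## 5 The Value of Adaptivity

Let $V^{\mathrm{fix}}(s)$ be the supremum of the values of action sequences fixed in advance.

**Theorem 4 (real-time feedback).** If every $f_v:2^{[n]}\to[0,1]$ is monotone and submodular, then $V^*(s)\le2V^{\mathrm{fix}}(s)$. The constant $2$ is optimal, already for IC.

We next consider the classical *full-adoption* model [6]. One IC live-edge graph is drawn, and a seed activates everything it can reach. A policy chooses $k$ seeds one at a time. Before each choice it sees the status of all edges leaving active nodes. Let $\mathrm{OPT}_A$ and $\mathrm{OPT}_N$ be the largest expected activated weights of a policy and of a fixed seed set, respectively.

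A graph is *single-path* if it has at most one simple directed path from any node to any other. Examples include arborescences, bidirected forests, one-directional bipartite graphs and multitrees.

**Theorem 5 (full-adoption feedback).** Over all single-path graphs and budgets,
$$\sup\frac{\mathrm{OPT}_A}{\mathrm{OPT}_N}=\frac{3+\sqrt5}{2}.$$

The proofs are in Appendices D and E. For Theorem 5, we build an electrical network that dominates the percolation process and agrees with it to first order at the policy's seed probabilities. A Hardy-type inequality on this network produces the constant.

## 6 Conclusion

For real-time adaptive IM under IC, the efficient approximation threshold is $1-1/e$, whether or not the network is known, and the adaptivity gap is $2$. Our results are theoretical. The exponent of the running time grows with $1/\varepsilon$, and the regret bound does not exploit low-dimensional features as [5] does. We have not determined the full-adoption gap on general graphs, which we conjecture is also $(3+\sqrt5)/2$.

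## A Proof of Theorem 3

Give each table entry its own independent random seed. These seeds determine the whole table, independently of the actual $\xi$ and labels. Algorithm 1 reveals entries of this fixed table on demand.

**Sampling error.** Fix an entry and condition on all entries with smaller $(j,h)$. This determines $g^j_h$. For each action, the $M$ samples are independent, unbiased and lie in $[0,1]$. By Hoeffding's maximal inequality, the expected largest estimation error is at most $\sqrt{\log(2|\mathcal A|)/(2M)}$. Hence
$$\mathbb E\Big[\max_ag^j_h(a)-g^j_h(a^j_h)\Big]\le\sqrt{2\log(2|\mathcal A|)/M}\le\eta/H. \tag{3}$$

**Progress of one level.** Let $S^j=\{(h,a_h^{J_h}):J_h\le j\}$ and $\Phi_j=\mathbb EF(S^j;\xi)$. Add the level-$j$ elements to $S^{j-1}$ in order of time. If $J_h=j$, the set present just before adding $(h,a^j_h)$ is $S^{j,h}$. Since $J_h$ is independent of $S^{j,h}$, $\xi$ and the table,
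$$\Phi_j-\Phi_{j-1}=\frac1m\sum_h\mathbb E\,g^j_h(a^j_h). \tag{4}$$

Let $a_h^*(\xi_{<h})$ be an optimal policy. By monotonicity, submodularity and $S^{j,h}\subseteq S^j$,
$$\mathrm{OPT}\le\Phi_j+\sum_h\mathbb EF((h,a_h^*)\mid S^j;\xi)\le\Phi_j+\sum_h\mathbb E\,g^j_h(a^*_h).$$
The last step also uses that $a_h^*$ is determined by $\xi_{<h}$. With (3) and (4),
$$\mathrm{OPT}-\eta-\Phi_j\le m(\Phi_j-\Phi_{j-1}).$$
Thus $D_j=\mathrm{OPT}-\eta-\Phi_j$ satisfies $D_j\le\frac m{m+1}D_{j-1}$. Since $\Phi_0\ge0$, the policy's value satisfies
$$\Phi_m\ge\alpha_m(\mathrm{OPT}-\eta)\ge\alpha_m\mathrm{OPT}-\eta.$$
The bound on $\alpha_m$ follows from $(1+1/m)^{m+1}\ge e$.

**Running time.** Let $c_j$ bound the calls needed to compute all entries of levels at most $j$ along one path, with $c_0=0$. Compute the level-$j$ entries in order of time. Each of their $HM$ samples needs one sampler call, the lower levels along one new path, and $|\mathcal A|+1$ values of $F$. The required level-$j$ entries are already stored. Therefore
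$$c_j\le c_{j-1}+HM(c_{j-1}+|\mathcal A|+2),$$
which gives the stated bound. Entries for step $h$ use only $\xi_{<h}$, so the computation can be done online. ∎

## B Proof of Theorem 1

**Additional Notation.** Hats refer to the estimated model, and $\Delta_v=\hat f_v-f_v$. From a state $s$, let $b_1=s$ and $b_{h+1}=\xi_h(b_h)$ be the idle trajectory in the true model. For $p\in\{1,2\}$, define
$$\mathcal E_p=\sum_{h=1}^H\gamma^{h-1}\sum_{a\in\mathcal A}\sum_v\mathbb E|\Delta_v(b_h\cup a)|^p .$$
Let $\theta^\circ_{vu}=\min(\theta_{vu},\Lambda)$, so that $\theta_v^\circ\in\Theta$. Set
$$\Psi=\frac1{2\kappa}\sum_v\|\hat\theta_v-\theta_v^\circ\|^2\le \frac{n^2\Lambda^2}{2\kappa}.$$

**Key Lemmas.**

**Lemma B.1 (planning).** The planner with imputation is a node-level policy $\hat\pi$ such that $\hat V_H^{\hat\pi}(s)\ge\alpha_m\hat V_H^\pi(s)-\varepsilon\Gamma/8$ for every policy $\pi$. It runs in time $(n\Gamma/\varepsilon)^{O(1/\varepsilon)}$.

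**Lemma B.2 (uniform evaluation).** Every history-dependent policy $\pi$ satisfies $|V_H^\pi(s)-\hat V_H^\pi(s)|\le n(n+1)\Gamma\,\mathcal E_1$.

**Lemma B.3 (estimation).** Let $\Psi$ and $\Psi'$ be the potentials before and after an epoch. Conditionally on the history at its start,
$$Q:=\frac{\rho\,\mathcal E_2}{H(n+1)}\le\mathbb E[\Psi-\Psi']+n\zeta .$$

*Proof of Theorem 1.* Condition on the start of an epoch in state $s$, and let $R$ be its total reward. The epoch reaches round $h$ with probability $\gamma^{h-1}$, independently of everything else. Hence
$$\mathbb ER\ge(1-\rho)V_H^{\hat\pi}(s)\ge V_H^{\hat\pi}(s)-\rho V^*(s).$$

Apply Lemma B.1 with an optimal policy for the true model, and apply Lemma B.2 to both policies. Truncation loses at most $\gamma^Hn\Gamma\le\varepsilon\Gamma/8$, so
$$\mathbb ER\ge(\alpha_m-\rho)V^*(s)-\varepsilon\Gamma/4-2n(n+1)\Gamma\mathcal E_1 .$$
The inequality $|x|\le\tau+x^2/\tau$ gives $\mathcal E_1\le\tau\Gamma n(n+1)+\mathcal E_2/\tau$. By the choice of $\tau$ and $C$,
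$$2n(n+1)\Gamma\mathcal E_1\le\varepsilon\Gamma/8+CQ .$$
Now use $\alpha_m-\rho\ge\alpha+\varepsilon/2$, the bound (1), Lemma B.3 and $Cn\zeta=\varepsilon/8$. We obtain
$$\alpha V^*(s)-\mathbb ER\le-\varepsilon\Gamma/8+CQ\le C\,\mathbb E[\Psi-\Psi'].$$

Let epoch $i$ start at time $t_i$ and have reward $R_i$. The event $t_i\le T$ is determined at its start. Summing and telescoping gives
$$\mathbb E\sum_{i:t_i\le T}\big(\alpha V^*(s_{t_i})-R_i\big)\le \frac{Cn^2\Lambda^2}{2\kappa}. \tag{5}$$

Round $1$ starts an epoch. Each later round $t$ does so with probability $1/\Gamma$, independently of $s_t$. Thus
$$\mathbb E\sum_{t\le T}V^*(s_t)\le\Gamma\,\mathbb E\sum_{i:t_i\le T}V^*(s_{t_i}).$$
The last epoch extends past $T$ by at most $\Gamma$ rounds in expectation, so
$$\mathbb E\sum_{t\le T}V_t^\pi(s_t)\ge\Gamma\sum_{t\le T}(1-\gamma^t)\,\mathbb Er_t\ge\Gamma\,\mathbb E\sum_{i:t_i\le T}R_i-2n\Gamma^2 .$$
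Combining these with (5), the expected regret is at most
$$\frac{\Gamma Cn^2\Lambda^2}{2\kappa}+2n\Gamma^2=\widetilde O(n^{18}\Gamma^7\varepsilon^{-5}).\qquad∎$$

### B.1 Deferred proofs

*Proof of Lemma B.1.* Suppose the environment is the estimated model. Given the past, the table and the labels, $s_{h+1}$ has the law of $\xi(B_h)$. The imputed graph is drawn from the law of $\xi$ given this value. Averaging over $s_{h+1}$, it has the unconditioned law of $\xi$.

The imputed graphs are therefore i.i.d. and independent of the table and labels, and they generate the observed trajectory. Every node-level policy is a function of past live-edge graphs and independent randomness. So Theorem 3 applies, with additive loss $n\Gamma\eta=\varepsilon\Gamma/8$.

It remains to sample the imputed graph, which can be done separately for each node $v$.

- Under LT, sample the parent of $v$ conditioned to lie in $B_h$ if $v\in s_{h+1}$. Otherwise condition it to be absent or outside $B_h$.
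- Under IC, edges from outside $B_h$ are unconditioned. If $v\notin s_{h+1}$, all edges from $B_h$ are blocked. Otherwise sample the first live edge from $B_h$ from its conditional distribution, and the later edges independently. ∎

*Proof of Lemma B.2.* We first show that for $b\subseteq B$,
$$|\Delta_v(B)|\le(n+1)|\Delta_v(b)|+\sum_{u\in B\setminus b}|\Delta_v(b\cup\{u\})|. \tag{6}$$
Under LT, this follows from additivity of $\Delta_v$.

Under IC, put $q=1-f_v$. Then $q(B)=q(b)\prod_{u\in B\setminus b}(1-A_{vu})$, and likewise for $\hat q$. All factors lie in $[0,1]$, so
$$|\Delta_v(B)|\le|\Delta_v(b)|+\sum_{u\in B\setminus b}q(b)\,|\hat A_{vu}-A_{vu}|.$$
Each summand equals $|q(b)(1-\hat A_{vu})-q(b\cup\{u\})|$. Replacing $q(b)$ by $\hat q(b)$ bounds it by $|\Delta_v(b)|+|\Delta_v(b\cup\{u\})|$. This proves (6).

Couple the runs of $\pi$ in the two models until their states first differ. This happens at transition $h$ with probability at most $\mathbb E^\pi\sum_v|\Delta_v(B_h)|$, where the expectation is in the true model. It changes the discounted reward by at most $\gamma^hn\Gamma$. With common live-edge graphs, $B_h\supseteq b_h$. Apply (6) and sum over $h$. ∎

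*Proof of Lemma B.3.* Let $f^\circ$ be the model with parameters $\theta^\circ$. Then $|f_v(B)-f_v^\circ(B)|\le e^{-\Lambda}$. Indeed, the two differ only under IC when a coordinate in $B$ is truncated, and then both are at least $1-e^{-\Lambda}$.

Consider an update at $B$, and let $d=\langle\hat\theta_v-\theta_v^\circ,\mathbf 1_B\rangle$, so that $|d|\le n\Lambda$. Projection is nonexpansive. Hence the expected decrease in $\|\hat\theta_v-\theta_v^\circ\|^2/(2\kappa)$ is at least $\Delta_v(B)d-\kappa n/2$. Since $\mu$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$,
$$\Delta_v(B)d\ge\big(\hat f_v(B)-f_v^\circ(B)\big)^2-n\Lambda e^{-\Lambda}\ge\Delta_v(B)^2-(n\Lambda+2)e^{-\Lambda}.$$
The expected decrease is therefore at least $\Delta_v(B)^2-\zeta$.

An epoch makes at most one update. It makes the update indexed by $(h,a)$ with probability $\rho\gamma^{h-1}/(H(n+1))$, and then $B$ has the law of $b_h\cup a$. Summing over $h$, $a$ and $v$ finishes the proof. ∎

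## C Proof of Theorem 2

We may assume $\varepsilon<1/e$. Given a set system on $U$ elements and an integer $k$, it is NP-hard to distinguish the following cases [21]:

- Some $k$ sets cover all elements.
- Any $k$ sets cover at most $(1-1/e+\varepsilon/4)U$ elements.

By duplicating elements, assume $U\ge4/\varepsilon$.

Create a node of weight $1$ for each element. For each set, create a directed path of $k$ nodes of weight $0$, each with edges to all elements of that set. Every edge has probability $1$. Put $s_1=\emptyset$ and $\gamma=1-\varepsilon/(4k)$.

A seed keeps one path node active for at most $k$ rounds, so at most $k$ paths are active at once. In the second case, every reward is therefore at most
$$(1-1/e+\varepsilon/4)U+1\le(1-1/e+\varepsilon/2)U. \tag{7}$$

In the first case, cyclically seeding the first nodes of the $k$ covering paths gives $V^*(s)\ge\gamma^kU\Gamma\ge(1-\varepsilon/4)U\Gamma$ for every $s$. For a polynomially large $T$, the assumed regret bound yields
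$$\frac1{T\Gamma}\,\mathbb E\sum_{t\le T}\sum_{i\ge0}\gamma^ir_{t+i}\ge(1-1/e+11\varepsilon/16)U.$$
Truncating the inner sum at $\lceil\Gamma\log(16/\varepsilon)\rceil$ loses at most $\varepsilon U/16$. Rewards are at most $U$. So with probability at least $\varepsilon/8$, some reward within polynomially many rounds exceeds the right side of (7).

Repeated simulation now distinguishes the two cases with one-sided error. ∎

## D Proof of Theorem 4

### D.1 Upper bound

Fix $H$ and construct a schedule backward. Set $W_{H+1}=0$ and
$$W_h(B)=\gamma^{h-1}w(B)+\mathbb E\big[W_{h+1}(s'\cup a_{h+1})\mid B\big],\qquad a_h\in\arg\max_{a\in\mathcal A}W_h(a),$$
where $s'$ is the state following $B$. The schedule's $H$-round value from $s$ is $W_1(s\cup a_1)$.

Each $W_h$ is monotone and submodular, which is a special case of [22]. To see this by induction, let $G$ be the multilinear extension of $W_{h+1}(\cdot\cup a_{h+1})$. Its gradient is nonnegative and coordinatewise nonincreasing, and the expectation above equals $G(f(B))$. For $B\subseteq B'$, let $d\ge d'\ge0$ be the increments of the vector $f$ when one node is added to $B$ and to $B'$. Then
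$$G(f(B')+d')-G(f(B'))\le G(f(B)+d')-G(f(B))\le G(f(B)+d)-G(f(B)).$$

Now let a policy $\pi$ play $a_h^\pi$. Telescoping, and then using monotonicity, submodularity and the choice of $a_h$, we get
$$V_H^\pi(s)-W_1(s\cup a_1)=\sum_h\mathbb E\big[W_h(s_h\cup a_h^\pi)-W_h(s_h\cup a_h)\big]\le\sum_h\big[W_h(a_h)-W_h(\emptyset)\big].$$
Since $W_h(\emptyset)\ge W_{h+1}(a_{h+1})$, the last sum is at most $W_1(a_1)\le W_1(s\cup a_1)$. Hence $V_H^\pi(s)\le2V^{\mathrm{fix}}(s)$. Let $H\to\infty$.

### D.2 Lower bound

Take a rational $p\in(0,1/2]$ and an integer $L$ such that $d=pL$ is an integer. Put $\delta=p^2$. The network has two kinds of nodes:

- There are $L$ *users* of weight $1$, each with a self-loop of probability $1-\delta$.
- For every set of at most $d$ users, there is a node of weight $0$ with edges of probability $p$ to those users.

Start from $\emptyset$. We take the limits $L\to\infty$, then $\gamma\to1$, then $p\to0$.

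**Adaptive value.** If $O_t$ users are inactive, target $\min(O_t,d)$ of them. Since $pd=\delta L$,
$$\mathbb E[O_{t+1}\mid O_t]=O_t+\delta(L-O_t)-p\min(O_t,d)\le(1-\delta)\max(O_t,d).$$
The conditional variance is at most $L/4$. Therefore
$$\mathbb E(O_{t+1}-d)_+\le(1-\delta)\,\mathbb E(O_t-d)_++\sqrt L/2.$$
It follows that $\mathbb EO_t/L\le p+(1-\delta)^{t-1}+1/(2\delta\sqrt L)$. Thus $V^*(\emptyset)\ge(1-o(1))L\Gamma$.

**Fixed schedules.** Consider one user, and let $z_t$ be the probability that it is absent from $s_t$. Let $u_t$ indicate that it is targeted in round $t$, and let $e_t$ indicate that it is seeded directly. With $\lambda=-\log(1-p)$,
$$z_{t+1}=\big(\delta+(1-\delta)(1-e_t)z_t\big)e^{-\lambda u_t}.$$
Use $1/z-1\ge3-4z$ and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Treating $e_t=0$ and $e_t=1$ separately gives
$$\log z_{t+1}-\log z_t\ge\delta(3-4z_t)-9\delta^2-\lambda u_t-(1+\log(1/\delta))e_t .$$

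Average over users, and over time with weights $(1-\gamma)\gamma^{t-1}$. The left side has nonpositive average, because $z_1=1$ and $z_t\le1$. The averages of $u_t$ and $e_t$ are at most $p$ and $1/L$. So the average $\bar z$ satisfies
$$3-4\bar z\le9\delta+\frac\lambda p+\frac{1+\log(1/\delta)}{\delta L}=1+o(1).$$
The schedule's value is at most $(L(1-\bar z)+1)\Gamma\le(1/2+o(1))L\Gamma$. ∎

## E Proof of Theorem 5

Notation in this appendix is local. Let $\sigma=(\sqrt5-1)/2$, so that $\sigma^2+\sigma=1$, and let $K=\sigma^{-2}=(3+\sqrt5)/2$.

### E.1 Main Lemma

Consider a tree directed toward its root $u$, with independently live edges of positive probabilities. Write $v\to u$ if the path from $v$ to $u$ is live, and let $P_v=\mathbb P(v\to u)$. For $x\ge0$, define
$$N(x)=\mathbb E\Big[1-\exp\Big(-\sum_{v:\,v\to u}x_v\Big)\Big].$$

**Lemma E.1.** Suppose $0\le\nu_v\le x_vP_v$ for all $v$. Suppose also that, for every node set $W$,
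$$\nu(W):=\sum_{v\in W}\nu_v\le\mathbb P(\exists v\in W:v\to u).$$
Then $\sum_v\nu_v\le KN(x)$.

*Proof of the upper bound in Theorem 5.* Fix a policy, and let $x_v$ be the probability that it selects $v$. Fix a target $u$, and discard edges of probability zero. In a single-path graph, the simple paths ending at $u$ form a tree.

Let $\nu_v$ be the probability that the cascade of seed $v$ is the first to activate $u$. These events are disjoint, and each implies $v\to u$. This gives the condition on $\nu(W)$.

Suppose $v$ is selected while $u$ is inactive. If its path to $u$ contains an active node, the path is blocked. Otherwise none of its edges has been observed, and it is live with probability $P_v$. Hence $\nu_v\le x_vP_v$.

By Lemma E.1, the policy's value is at most $K$ times the value of the random set containing each $v$ independently with probability $1-e^{-x_v}$. These probabilities sum to at most $k$. Influence is submodular, so pipage rounding [23] yields a fixed set of size at most $k$ whose value is at least that of the random set. ∎

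The proof of Lemma E.1 rests on an inequality for a single edge.

**Lemma E.2.** Let $T(h)=-\log(1-p+pe^{-h})$ with $p\in(0,1]$, or let $T(h)=1-e^{-h}$ and $p=1$. Fix $m>0$ and put $\beta=mT'(m)/T(m)\in(0,1]$. Then $T(m)\ge p\beta m$. Moreover, for $h\ge0$ and real $d,d'$,
$$T(h)d^2\le T(m)\left[\frac{(d-d')^2}{1-\beta}+\frac{h\,d'^2}{\beta m}\right].$$
If $\beta=1$, we require $d=d'$ and read $0/0$ as $0$.

*Proof.* We claim that $h^2T'/T^2$ is nonincreasing. For the second choice of $T$, it equals $(h/(2\sinh(h/2)))^2$. For the first, $T'=(e^T-1)/(e^h-1)$, so the logarithmic derivative of $h^2T'/T^2$ is
$$\frac{\chi(T)-\chi(h)}{e^h-1},\qquad \chi(z)=e^z-\frac{2(e^z-1)}z=-1+\sum_{j\ge2}\frac{j-1}{(j+1)!}z^j .$$
This is nonpositive, because $T\le h$ and $\chi$ is increasing.

The limit of $h^2T'/T^2$ at zero is $1/p$, which gives $T(m)\ge p\beta m$.

The claim also says that $1/T$ is a convex function of $1/h$. Its tangent at $1/m$ gives $T(h)\le T(m)/(1-\beta+\beta m/h)$. For $h>0$, Cauchy–Schwarz bounds $d^2$ by the bracket in the lemma times $1-\beta+\beta m/h$. The case $h=0$ is trivial. ∎

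*Proof of Lemma E.1.* Delete every subtree on which $x$ vanishes, since $\nu$ vanishes there too. Write $\hat v$ for the parent of $v$, and give $u$ a formal parent $o$.

For $v\ne u$, let $T_v$ be the first function in Lemma E.2, with $p$ the probability of the edge $(v,\hat v)$. Let $T_u$ be the second function. Independence of subtrees gives, for all $y\ge0$,
$$h_v(y)=y_v+\sum_{c:\,\hat c=v}T_c(h_c(y)),\qquad N(y)=T_u(h_u(y)). \tag{8}$$

**The electrical network.** Put $m_v=h_v(x)>0$, and let $\beta_v$ be given by Lemma E.2. Starting from $z_o=\omega_o=1$, define
$$z_v=\beta_vz_{\hat v},\qquad \omega_v=\omega_{\hat v}\frac{T_v(m_v)}{\beta_vm_v},\qquad I_v=\omega_vm_vz_v=\omega_{\hat v}T_v(m_v)z_{\hat v}.$$
Lemma E.2 gives $\omega_v\ge P_v$. By (8), $I_u=N(x)$ and $I_v=\omega_vx_vz_v+\sum_{\hat c=v}I_c$. Summation by parts therefore yields
$$\sum_vI_v(z_{\hat v}-z_v)=N(x)-\sum_v\omega_vx_vz_v^2\le N(x)-\sum_v\nu_vz_v^2 . \tag{9}$$

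Let $d$ be a Lipschitz function with $d(1)=1$. Lemma E.2 states that
$$\omega_{\hat v}T_v(h_v(y))\,d(z_{\hat v})^2\le I_v\frac{(d(z_{\hat v})-d(z_v))^2}{z_{\hat v}-z_v}+\omega_vh_v(y)\,d(z_v)^2 .$$
Sum over $v$, cancel using (8), and apply Cauchy–Schwarz. This gives
$$N(y)\le\sum_vI_v\int_{z_v}^{z_{\hat v}}d'(z)^2\,dz+\sum_v\omega_vy_v\,d(z_v)^2 .$$
Let $W_t=\{v:z_v\le t\}$, and suppose $d$ vanishes on $[0,t]$. Taking $y\to\infty$ on $W_t$ and $y=0$ elsewhere, we obtain
$$\nu(W_t)\le\sum_vI_v\int_{z_v}^{z_{\hat v}}d'(z)^2\,dz. \tag{10}$$

**The Hardy weights.** Define
$$r(z)=\begin{cases}(\sigma/z)^{1/\sigma},&0<z\le\sigma,\\ (1-z)/\sigma^2,&\sigma\le z\le1.\end{cases}$$
This function is decreasing and continuously differentiable. For $0<t\le\sigma$, use $d_t(z)=(1-r(z)/r(t))_+$ in (10). For every $z\in(0,1]$,
$$\int_0^\sigma2t\,d_t'(z)^2\,dt=r'(z)^2\int_0^{\min(z,\sigma)}\frac{2t}{r(t)^2}\,dt=\frac1{\sigma^2+\sigma}=1 .$$
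Since $K\sigma^2=1$, it follows that
$$\sum_v\nu_v(1-Kz_v^2)\le K\int_0^\sigma2t\,\nu(W_t)\,dt\le K\sum_vI_v(z_{\hat v}-z_v).$$
Substituting (9) gives $\sum_v\nu_v\le KN(x)$. ∎

### E.2 Tightness within single-path graphs

The lower bound $K$ for acyclic graphs is due to [10]. We give a direct construction to verify it within our class.

Let $f(t)=1-\sigma^2t$ for $t\le1$, and $f(t)=\sigma t^{-\sigma}$ for $t\ge1$. For integers $b,L,R$, take a $b$-ary tree of depth $D=RL$, directed toward the root, with edge probabilities $1/b$. The root has weight $1$ and all other nodes have weight $0$. For now, a seed at depth $r$ has *price* $\theta_rb^{-r}$, where $\theta_r=f(r/L)^2$. Put $G(q)=1-e^{-q}$.

**Fixed sets.** Suppose a fraction $y_r$ of the nodes at depth $r$ is seeded, at total price $c=\sum_r\theta_ry_r$. Let $q_r$ be the average activation probability at depth $r$, and let $\lambda=-\log(1-1/b)$. From $1-q/b\ge e^{-\lambda q}$ on $[0,1]$ and Jensen's inequality,
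$$q_r\le y_r+G(q_{r+1})+(b\lambda-1),\qquad q_D=y_D.$$
Bound $G(q_r)$ by $e^{-m_r}q_r+m_r^2/2$, where $m_r=\log(\theta_{r-1}/\theta_r)$. Multiplying by $\theta_r$ and summing gives
$$q_0\le c+E,\qquad E=\tfrac12\sum_{r=1}^D\theta_{r-1}m_r^2+D(b\lambda-1). \tag{11}$$

**An adaptive policy.** Scan depths $D,D-1,\dots,L$ in this order. Seed each node whose path to the root currently contains no active node.

Let $a_r$ be the probability that some node at depth $r$ has a live path to the root. The policy has value $a_L$. It succeeds at depth $r<D$ with probability $a_r-a_{r+1}$, and at depth $D$ with probability $a_D$. Each of its seeds at depth $r$ succeeds with conditional probability $b^{-r}$. Its expected total price is therefore
$$\bar c=\sum_{r=L}^{D-1}\theta_r(a_r-a_{r+1})+\theta_Da_D .$$

As $b\to\infty$, $a_r$ tends to the $r$-th iterate of $G$ at $1$. This iterate is asymptotic to $2/r$, because $1/G(q)-1/q\to1/2$ as $q\to0$. Taking $b$, then $L$, then $R$ to infinity, we get
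$$\frac{\bar c+E}{a_L}\to\int_1^\infty\frac{f(t)^2}{t^2}\,dt+\int_0^\infty f'(t)^2\,dt=\frac{\sigma^2}{2\sigma+1}+\sigma^4+\frac{\sigma^4}{2\sigma+1}=\sigma^2 . \tag{12}$$

**Removing prices.** Fix the tree, which has $n_0$ nodes, and take $M$ disjoint copies. Consider each set of nodes that has at most one node per copy and total price at most $\sqrt M$. For each such set, add a node of weight $0$ with probability-one edges to its members. The resulting graph is single-path. Set
$$k=\Big\lceil\frac{M\bar c+M^{2/3}}{\sqrt M-1}\Big\rceil+n_0 .$$
By (11), $\mathrm{OPT}_N\le k\sqrt M+ME=M(\bar c+E)+o(M)$.

Run the adaptive policy in all copies, using each seed to advance a maximal affordable set of unfinished copies by one step. Every price is at most $1$. So each seed either spends at least $\sqrt M-1$ or advances all unfinished copies, and the latter happens at most $n_0$ times.

By Chebyshev's inequality, the total price is at most $M\bar c+M^{2/3}$ with probability $1-o(1)$. Thus $\mathrm{OPT}_A\ge Ma_L-o(M)$. By (12), the ratio $\mathrm{OPT}_A/\mathrm{OPT}_N$ can be made arbitrarily close to $K$. ∎
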